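# Nested Monte Carlo with few rounds and the curse of dimensionality for Bermudan options

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Bermudan options with exercise dates $0,\dots,T$ on a $[0,1]^d$-valued Markov process which is accessible only through a simulator. Payoffs and continuation values are bounded and Hölder continuous with exponent $p\le1$. Paths may be started anywhere, but they have to be requested in $k$ rounds; regression-based dual upper bounds with nested Monte Carlo use two. Fix $d,p,T,k$ and put $L=\lceil T/k\rceil$. We show that a worst-case error $\epsilon\to0$ requires at least $\epsilon^{-(1-1/L)d/p+o(1)}$ paths, and we construct an estimate which achieves it with $\epsilon^{-2-(1-2^{1-L})d/p-o(1)}$ paths. The two coefficients of $d/p$ agree for $k\ge T/2$. For $k=1$ the exponent of our estimate is shown to be exactly optimal. For $2\le k<T/2$ a gap remains.

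*AMS classification:* Primary 91G60, 60G40; secondary 65C05, 62G08.

*Key words and phrases:* Bermudan options, curse of dimensionality, minimax lower bound, nested Monte Carlo, nonparametric regression.

## 1 Introduction

The main reason for pricing Bermudan options by simulation is the hope that the dimension of the state space will matter little. Let $X_0=x_0,X_1,\dots,X_T$ be a $d$-dimensional Markov process and let $f_t$ be the discounted payoff at time $t$. The price is

$$V_0=\sup_\tau \mathbf E\{f_\tau(X_\tau)\},$$

where $\tau$ runs through the stopping times with values in $\{0,\dots,T\}$. It equals $v_0(x_0)$, where $v_T=f_T$ and

$$q_t(x)=\mathbf E\{v_{t+1}(X_{t+1})\mid X_t=x\},\qquad v_t=\max\{f_t,q_t\}\qquad(t<T).\tag{1}$$

Tsitsiklis and Van Roy (1999) and Longstaff and Schwartz (2001) estimate the continuation values $q_t$ by regression on simulated paths. Upper bounds come from the duality of Rogers (2002) and Haugh and Kogan (2004), usually with inner simulations started on these paths, as in Andersen and Broadie (2004). Kohler (2009) combined nonparametric regression with one level of inner simulations and obtained upper bounds which are consistent for every bounded Markov process. That result gives no rate.

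For $p$-smooth continuation values, nonparametric regression reaches accuracy $\epsilon$ with about $\epsilon^{-2-d/p}$ paths (Egloff, Kohler and Todorovic (2007)). If simulations are nested at every date, the dimension disappears. This holds for the random tree of Broadie and Glasserman (1997), and multilevel versions of it need only about $\epsilon^{-2}$ paths for fixed $T$ (Syed and Wang (2023), Sun, Wang and Blanchet (2026)). Kohler's estimate lies between these extremes. This raises the question of how much of the term $d/p$ can be removed by its inner simulations, or by a few further levels of them.

Several known results are related to this question. Chen and Goldberg (2018) obtain an error of order $1/k$ from $k$ levels of nesting at a dimension-free cost, so their depth grows as $\epsilon\to0$. Bartl, Beiglböck and Pammer (2021), in the framework of Hoover and Keisler (1984), show that boundedly many iterated conditional laws do not determine optimal stopping values. Their example does not concern sample sizes. Lower bounds on sample sizes are available for plain paths. Belomestny (2011) treats lower estimates of the price. Wu and Rus (2026) show, for a constrained stopping problem with $m$ states, that certifying the optimal value at fixed accuracy takes of order $m/\log m$ paths. We know of no lower bound in terms of the dimension which permits repeated, adaptively placed inner simulations.

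In this article we prove such a bound. For Hölder exponents $p\le1$ and a process known only through its simulator, $k$ rounds of simulation leave at least the fraction $1-1/\lceil T/k\rceil$ of the term $d/p$ in the worst-case exponent. We also construct an estimate which removes a positive fraction of this term for every $k$. With one round, the optimal number of paths turns out to be

$$\epsilon^{-2-(1-2^{1-T})d/p+o(1)}.$$

With $T/2\le k<T$ rounds, exactly half of the term $d/p$ remains, up to an additive constant of at most 2.

The lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and the expansion of a likelihood over sets of edges which is familiar from planted random graphs. Bounding the progress per round is an idea from pointer chasing (Nisan and Wigderson (1993)). The difficulty here is that smoothness forces many paths to meet, and each meeting may pass information between different parts of the simulation.

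Section 2 defines the estimates and Section 3 states the results. Section 4 applies them to dual upper bounds. The proofs are in Section 5, and Section 6 concludes.

## 2 Definition of the estimates

Fix $d,T\in\mathbb N$ and $0<p\le1$. A *problem* consists of a point $x_0\in[0,1]^d$, payoffs $f_t:[0,1]^d\to[0,1]$ and transition kernels $P_0,\dots,P_{T-1}$ on $[0,1]^d$. Let $\mathcal H_p$ be the class of problems in which all $f_t$ and $q_t$ satisfy

$$|u(x)-u(y)|\le\|x-y\|_\infty^p\qquad(x,y\in[0,1]^d).\tag{2}$$

An estimate knows $p$, $x_0$ and the payoffs, but not the kernels. A *call* at $(t,x)$ returns a new independent path $X_t=x,X_{t+1},\dots,X_T$. An estimate *with $k$ rounds and budget $N$* submits $k$ successive lists of calls, with at most $N$ calls in total. Each list may depend on the answers to all earlier lists and on internal randomization. There is no restriction on starting points or on computation. Let $N_k(\epsilon)$ be the smallest budget of such an estimate with

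$$\sup_{\mathcal H_p}\mathbf E|\hat V_0-V_0|\le\epsilon .$$

Throughout, $L=\lceil T/k\rceil$. In the remainder of this section we define our own estimate.

**A multilevel tree.** We start from a standard recursion (cf. Sun, Wang and Blanchet (2026)), which applies to any Markov process with payoffs in $[0,1]$. Put $\hat v_t^{(-1)}=0$, put $\hat v_T^{(j)}=f_T$ for $j\ge0$, and for $t<T$ let

$$\hat v_t^{(j)}(x)=\max\Big\{f_t(x),\ \sum_{i=0}^j4^{i-j}\sum_{n=1}^{4^{j-i}}\big(\hat v_{t+1}^{(i)}(Y_{i,n})-\hat v_{t+1}^{(i-1)}(Y_{i,n})\big)\Big\}.\tag{3}$$

The $Y_{i,n}$ are independent successors of $x$, and every recursive evaluation uses new samples. Let $r$ be the least nonnegative integer with $(16(r+1))^{T/2}2^{-r}\le\epsilon$. The samples used by $\hat v_0^{(r)}$ form a tree of deterministic shape whose leaves all lie at time $T$. Write $S$ for the number of leaves and $s(u)$ for the number of leaves below the node $u$.

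Sampling this tree directly takes $T$ rounds. The next device lets us advance $L$ dates per round.

**The transfer step.** Partition $[0,1]^d$ into $m=\lceil\epsilon^{-1/p}\rceil^d$ equal cubes $A$ with centres $z(A)$. A *source* at time $t$ is a pair $(A,\nu)$, where $\nu$ is a probability measure on $A$. A *bundle* for it is a collection of independent paths started at time $t$ with initial law $\nu$. The estimate will know $A$, but need not know $\nu$.

Let $B,J,l\in\mathbb N$. The transfer step turns a bundle of size $9J^2Bl$ at time $t-1$ into a bundle of size $l$ at time $t$.

1. In advance, toss independent coins $\xi_{A,j}$ with success probability $1/B$, for all cubes $A$ and all $j\ge1$. For each success with $j\le J$, make $l$ calls at $(t,z(A))$. We call these paths the *stock*.
2. Scan the first $JB$ paths of the input. If a path is the $j$-th one which lies in $A$ at time $t$, assign the coin $\xi_{A,j}$ to it. Stop at the first success, and let $(A,j)$ be its index.
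3. If $j\le J$, output $A$ and the stock belonging to $\xi_{A,j}$. If $j>J$, use the next $8J^2Bl$ input paths as a *reserve*, and output $A$ and the continuations of the first $l$ reserve paths which lie in $A$ at time $t$.

The step *fails* if the scan finds no success or the reserve contains too few suitable paths. It also fails, without making calls, if more than $2mJ/B$ coins with $j\le J$ are successes.

**The estimate.** Put

$$J=\lceil\log_2(4TS/\epsilon)\rceil,\qquad K=\lceil m^{2^{1-L}}\rceil,\qquad i_t=L-1-(t\bmod L).$$

Each node $u$ of the tree receives a source. If its time is $t<T$, it also receives a bundle of size

$$l(u)=s(u)\,(9J^2)^{i_t}K^{2^{i_t}-1}.\tag{4}$$

The source of the root is the point mass at $x_0$, together with its cube. The bundle of the root and all stocks are requested in the first round. The children $u$ of a node use disjoint parts of its bundle, in the following way.

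- If their time $t$ equals $T$ or is a multiple of $L$, each child takes one path. Its source is the point mass at the position $y$ of this path at time $t$, together with the cube of $y$. If $t<T$, its bundle is requested at $(t,y)$ in the next round.
- Otherwise each child is produced by a transfer step with $B=K^{2^{i_t}}$, $l=l(u)$ and a stock of its own.

By (4), the bundle of the parent is large enough in both cases. The number of rounds is $\lceil T/L\rceil\le k$. Finally we evaluate (3), using the payoff $f_t(z(A))$ at a node with cube $A$, and truncate the result to $[0,1]$. This defines $\hat V_0$. If a transfer step fails, we set $\hat V_0=0$.

## 3 Main theorems

In all statements $d,p,T$ and $k$ are fixed.

**Theorem 1.** *Let $d,T,k\in\mathbb N$ and $0<p\le1$.*

*(a) With $L=\lceil T/k\rceil$,*
$$\liminf_{\epsilon\to0}\frac{\log N_k(\epsilon)}{\log(1/\epsilon)}\ \ge\ \Big(1-\frac1L\Big)\frac dp .$$

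*(b) For one round,*
$$\liminf_{\epsilon\to0}\frac{\log N_1(\epsilon)}{\log(1/\epsilon)}\ \ge\ 2+\big(1-2^{1-T}\big)\frac dp .$$

**Theorem 2.** *Let $d,T,k\in\mathbb N$ and $0<p\le1$. There is a constant $c=c(d,p,T)$ such that, for all sufficiently small $\epsilon$, the estimate of Section 2 has budget at most*
$$c\,\epsilon^{-2-(1-2^{1-L})d/p}\,\log^{4T}(1/\epsilon)$$
*and satisfies $\mathbf E|\hat V_0-V_0|\le(2T+3)\epsilon$ for every problem in $\mathcal H_p$.*

The expectation of $\hat V_0+(2T+3)\epsilon$ is therefore at least $V_0$ on $\mathcal H_p$. So the exponents do not change if the estimate is required to be an upper bound on this class.

**Corollary 1.** *Let $d,T\in\mathbb N$ and $0<p\le1$. As $\epsilon\to0$,*
$$N_1(\epsilon)=\epsilon^{-2-(1-2^{1-T})d/p+o(1)}.$$
*If $T/2\le k<T$, then*
$$\epsilon^{-d/(2p)+o(1)}\le N_k(\epsilon)\le\epsilon^{-2-d/(2p)-o(1)}.$$

**Proof.** Apply Theorems 1 and 2 with $L=T$ and with $L=2$. □

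For $k\ge T$, Theorem 2 reduces to the known dimension-free bound. Hence the loss of a single one of these $T$ rounds brings back half of the dimension.

## 4 Application to dual upper bounds

The estimate of Kohler (2009) uses $n$ paths in a first round. In a second round it draws $l_n$ inner samples at each of $T$ dates on $n_M$ of these paths. It thus has two rounds and budget $N=n+Tn_Ml_n$. For $T\ge3$, Theorem 1(a) gives

$$\sup_{\mathcal H_p}\mathbf E|\hat V_0-V_0|\ \ge\ N^{-p/(\theta d)-o(1)},\qquad\theta=1-\frac1{\lceil T/2\rceil}.\tag{5}$$

This holds for every regression method and every choice of the sample sizes. It remains true if the inner samples are placed adaptively, are continued to maturity, or are combined by something other than the dual formula.

For $T=48$, the number of steps in Kohler's numerical example, we have $\theta=23/24$. With three levels of inner simulations instead of one, the corresponding value is still $11/12$. Since $p$ in (5) may be arbitrarily small, universal consistency cannot be strengthened to a polynomial rate which is uniform over bounded problems, even for $d=1$.

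These are worst-case statements. The difficult problems below have discrete transition laws and depend on $\epsilon$. Methods which use an explicit formula for the kernel are not covered.

## 5 Proofs

### 5.1 Proof of Theorem 1

We prove both parts together. In (a) we may assume $L\ge2$. Fix $0<\eta<1$ and put

$$\zeta=\min\{\eta/(4T),\,2^{-T},\,p/d\},\qquad C=\lceil3/\zeta\rceil,\qquad R=3C,\qquad\beta_t=(2^{1-R}/R)^{T-1-t}.$$

Let $M$ be the largest integer for which $\delta=(2M)^{-p}$ satisfies $\delta\beta_0/(16R)\ge\epsilon$. In this proof we set $m=\lfloor M^d/2\rfloor$. Then $\delta\asymp\epsilon$ and $m\asymp\epsilon^{-d/p}$. Since $\eta$ is arbitrary, it suffices to refute the assumption that, along a sequence $\epsilon\to0$, error $\epsilon$ is achieved with

$$N\le m^{1-1/L-\eta}\ \text{ in (a)},\qquad N\le\delta^{-2}m^{1-2^{1-T}-\eta}\ \text{ in (b)}.\tag{6}$$

For $0\le t\le T-2$ let

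$$b_t=\lceil m^{1/L}\rceil\ \text{ in (a)},\qquad b_t=\lceil m^{2^{-t-1}-\zeta}\rceil\ \text{ in (b)}.$$

In both cases $m^\zeta\le b_t\le m$.

*In the first step we construct a random problem in $\mathcal H_p$.* Let $a$ be the mean and $\chi$ the product of $R$ independent uniform signs. Note that $\chi$ is a function of $a$. For $j<R$, the power $a^j$ is a polynomial of degree less than $R$ in the signs, so

$$\mathbf E\{\chi a^j\}=0\qquad(0\le j<R).\tag{7}$$

Equivalently, $\mathbf E\{a^j\mid\chi\}$ does not depend on $\chi$ for these $j$.

Partition $[0,1]^d$ into $M^d$ equal cubes. For each time $t\le T-1$, choose $2m$ centres, called *states*, and group them into $m$ pairs, called *sites*. Let $x_0$ be a state at time 0. Independently for each site, give its two states $x$ opposite signs $\chi_x$ in a uniformly random way. Given the signs, draw all $a_x$ independently from the law of $a$ given $\chi=\chi_x$.

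A state $x$ at time $t\le T-2$ has $b_t$ *arrows*. Given the variables above, all arrows are independent, and an arrow of $x$ points to the state $y$ at time $t+1$ with probability

$$\frac{1+a_x\chi_y}{2m}.\tag{8}$$

In particular its target *site* is uniformly distributed. From $x$ the process follows a uniformly chosen arrow. From a state $x$ at time $T-1$ it draws a sign $\xi$ with mean $\delta a_x$, and moves to $(1,\dots,1)$ if $\xi=1$ and to the origin otherwise.

A *neutral move* is a jump to the origin if $t\le T-2$, and a fair choice between the two terminal points if $t=T-1$. Centres which are not states move neutrally. In case (b), so do all states which cannot be reached from $x_0$ along arrows. A general point $x$ in a cube with centre $z$ moves like $z$ with probability $\phi(x)=1-2M\|x-z\|_\infty$, and neutrally otherwise.

To define the payoffs, put $g_T=-1$ and, recursively,

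$$\bar u_t(a)=g_{t+1}+\beta_t(1+a),\qquad g_t=\bar u_t(1-2/R).$$

Then $\bar u_{T-1}(a)=a$ and $\bar u_{t-1}(1)\le\bar u_t(1)$, so all $g_t$ lie in $[-1,1]$. Let $f_0=0$, let $f_t$ be the constant $(1+\delta g_t)/2$ for $0<t<T$, and let $f_T(x)$ be the first coordinate of $x$. These payoffs are deterministic and satisfy (2).

By (1), every $q_t$ takes its values in $[(1-\delta)/2,(1+\delta)/2]$. If $q_t^\circ$ is the continuation value of a neutral move, then

$$q_t(x)=q_t^\circ+\phi(x)\,(q_t(z)-q_t^\circ).$$

As $\phi$ vanishes on the boundaries of the cubes,

$$|q_t(x)-q_t(y)|\le\delta\min\{1,2M\|x-y\|_\infty\}\le\|x-y\|_\infty^p.$$

So every realization belongs to $\mathcal H_p$.

*In the second step we show that the estimate recovers $\chi_{x_0}$.* The modification of unreachable states does not affect $V_0$, so we ignore it in this step. For a state $x$ at time $t$, put $u_t(x)=(2q_t(x)-1)/\delta$. We claim that

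$$\max_x|u_t(x)-\bar u_t(a_x)|\to0\quad\text{in probability}.\tag{9}$$

For $t=T-1$ the difference is zero. Suppose that (9) holds at time $t+1$. Then $u_t(x)$ equals, up to a uniformly small error, the average of

$$\max\{g_{t+1},\bar u_{t+1}(a_y)\}=g_{t+1}+\frac{2\beta_{t+1}}R\,\mathbf 1\{a_y=1\}$$

over the targets $y$ of the arrows of $x$. The number $n'$ of states $y$ with $a_y=1$ is binomial with parameters $m$ and $2^{1-R}$, and these states have $\chi_y=1$. By (8), an arrow of $x$ hits one of them with conditional probability $(1+a_x)n'/(2m)$. Since $b_t\ge m^\zeta$, Hoeffding's inequality and a union bound show that the fraction of such arrows differs from $(1+a_x)2^{-R}$ by an amount which tends to zero in probability, uniformly in $x$. This proves (9).

The possible values of $(1+\delta\bar u_0(a_{x_0}))/2$ are $\delta\beta_0/R$ apart. By Markov's inequality, $|\hat V_0-V_0|\le\delta\beta_0/(4R)$ with probability at least $3/4$. Rounding $\hat V_0$ to the nearest possible value therefore gives a guess $\hat\chi$ with

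$$\mathbf P\{\hat\chi=\chi_{x_0}\}\ge3/4-o(1).\tag{10}$$

*In the third step we describe when the observations contain no information about $\chi_{x_0}$.* Condition on the internal random numbers of the estimate, on the outcomes of neutral moves, and on the uniform variables which decide whether a call moves like its centre. All of these are independent of the problem. We may then assume that the estimate is deterministic and calls only at states. The bounds below are uniform in the conditioning.

In each round we advance all paths together, one date at a time. The *transcript* records the calls, the arrows chosen, the targets of the revealed arrows, and the terminal signs. Arrows are revealed one at a time. In (a), an arrow is revealed when it is first used. In (b), once the calls are fixed, all arrows of reachable states are revealed in order of increasing time. The transcript determines $\hat\chi$.

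Certain sites are *marked*.

- The target site of an arrow is marked when the arrow has been revealed.
- In (a), at the beginning of each round, we mark the sites at which its calls start.
- In (b), at the outset, we mark the sites at time $t$ at which more than
$$h_t=\delta^{-2}m^{2^{-t}-2^{1-T}-\eta}$$
calls start.

A revealed arrow is *bad* if its target site was already marked when it was revealed, or if an arrow revealed later has the same target site.

For a state $x$ at time $T-1$ with observed terminal signs $\xi_1,\dots,\xi_w$, put

$$H_x(s)=\mathbf E\Big\{\prod_{i=1}^w(1+\delta a\xi_i)\,\Big|\,\chi=s\Big\},$$

where the expectation is over $a$ only. Call $x$ *deep* if $H_x(1)\ne H_x(-1)$. By (7), this requires $w\ge R$. Call a state at an earlier time *deep* if at least $R$ of its revealed arrows are bad or point to a site containing a deep state. These properties depend only on the transcript. We claim that

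$$\mathbf P\{\hat\chi=\chi_{x_0}\}\le\tfrac12+\mathbf P\{\text{some state at time 0 is deep}\}.\tag{11}$$

Fix a transcript, and write $x(e)$ and $y(e)$ for the origin and target of a revealed arrow $e$. Apply the chain rule and (8), and integrate out the $a_x$ at time $T-1$. The joint probability of the transcript and $\{\chi_{x_0}=1\}$, minus the one with $\{\chi_{x_0}=-1\}$, is then a multiple of

$$\mathbf E\Big\{\chi_{x_0}\prod_{e}\big(1+a_{x(e)}\chi_{y(e)}\big)\prod_{x\text{ at time }T-1}H_x(\chi_x)\Big\}.\tag{12}$$

Expand the first product as a sum over sets $F$ of revealed arrows. Each resulting expectation factors over the sites. Suppose that the term of $F$ is not zero.

Consider a site to which exactly one arrow of $F$ points, or the site of $x_0$. Let $x,x'$ be its states. Up to sign, its factor is

$$\mathbf E\{\chi_xa_x^ja_{x'}^{j'}\}\qquad\text{or, at time }T-1,\qquad\mathbf E\{\chi_xH_x(\chi_x)H_{x'}(-\chi_x)\},$$

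where $j$ and $j'$ count the arrows of $F$ which leave $x$ and $x'$. In the first case, (7) and conditional independence force $\max\{j,j'\}\ge R$. In the second case, $x$ or $x'$ must be deep.

An arrow which is not bad is the only revealed arrow pointing to its target site. Backward induction now shows that every state with at least $R$ outgoing arrows in $F$ is deep, and then that the site of $x_0$ contains a deep state. Hence (12) vanishes if no state at time 0 is deep, which proves (11).

*In the fourth step we bound the number of bad arrows and the number of paths on each arrow.* Let $n_t$ be a deterministic bound both for the number of marked sites at time $t+1$ and for the number of revealed arrows leaving time $t$. In (a) we may take $n_t=N$. In (b) we may take

$$n_t=b_0\cdots b_t+N/h_{t+1}=O\big(m^{1-2^{-t-1}}\big).$$

By (6), $b_tn_t/m=O(m^{-\zeta})$ in both cases.

Fix a state $x$ at time $t$. Given the past, the target site of each newly revealed arrow is uniform. Each of the at most $b_t$ revealed arrows of $x$ therefore hits a marked site with conditional probability at most $n_t/m$. Each of the at most $n_t$ revealed arrows leaving time $t$ hits an earlier target site of $x$ with conditional probability at most $b_t/m$. For either kind of event, the probability of $C$ or more occurrences is at most $(b_tn_t/m)^C=O(m^{-3})$.

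The bad arrows of $x$ which are not of the first kind have distinct target sites, so they give rise to distinct events of the second kind. Consequently, with probability tending to one,

$$\text{every state has fewer than }2C\text{ bad arrows}.\tag{13}$$

Let $w_j(x)$ be the number of paths of round $j$ which start at or pass through $x$. Let $w_j(e)$ be the number which use its arrow $e$. Given the past, $w_j(e)$ is binomial with parameters $w=w_j(x)$ and $1/b_t$. For an integer $n>\max\{C,m^\zeta w/b_t\}$ and large $m$, the probability that it is at least $n$ is at most

$$\Big(\frac{3w}{nb_t}\Big)^n\le(3m^{-\zeta})^C=O(m^{-3}).$$

There are $O(m^2)$ pairs $(j,e)$. So, with probability tending to one,

$$w_j(e)\le\max\{C,\ m^\zeta w_j(x)/b_t\}\tag{14}$$

for all rounds $j$, all states $x$ and all arrows $e$ of $x$.

Under (13), a deep state at a time $t\le T-2$ has more than $C$ revealed arrows which are not bad and point to a site containing a deep state. We call these arrows *eligible*.

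*In the fifth step we prove (a).* Assume (13) and (14), and suppose that a state $y_0$ at time 0 is deep. Given a deep state $y_t$ with $t\le T-2$, let $e_t$ be its eligible arrow which was revealed last, and let $j_t$ be the round in which this happened. Let $y_{t+1}$ be a deep state in the target site of $e_t$. Finally, let $j_{T-1}$ be the last round in which a terminal sign was drawn at $y_{T-1}$.

Since $e_t$ is not bad, its target site is not visited before round $j_t$, and in that round it is visited only through $e_t$. Hence

$$j_{t+1}\ge j_t\qquad\text{and}\qquad w_{j_t}(y_{t+1})\le w_{j_t}(e_t).\tag{15}$$

If $w_{j_t}(y_{t+1})\le C$, then at most $C$ arrows or terminal signs of $y_{t+1}$ have been seen by the end of round $j_t$. But $y_{t+1}$ has more than $C$ eligible arrows, or at least $R$ terminal signs. So in this case $j_{t+1}>j_t$.

Now suppose that $j_t=\dots=j_{t+L-2}=j$ with $t+L-1\le T-1$. By (14), (15), $m^\zeta\le b_t$ and (6),

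$$w_j(y_{t+L-1})\le\max\big\{C,\ Nm^{(\zeta-1/L)(L-1)}\big\}\le\max\big\{C,\ m^{\zeta L-\eta}\big\}=C .$$

Thus $j_{t+L-1}>j$. The nondecreasing sequence $j_0,\dots,j_{T-1}$ therefore takes each value at most $L-1$ times. This gives $T\le k(L-1)$, which is impossible for $L=\lceil T/k\rceil$.

Hence, with probability tending to one, no state at time 0 is deep. Then (11) contradicts (10).

*In the sixth step we prove (b).* There is only one round, so we drop the index $j$. Call a state $x$ at time $T-1$ *light* if $w(x)\le m^{-\zeta}\delta^{-2}$. This is decided before any terminal sign is drawn. We modify the experiment by generating the terminal signs of each light state from a new independent copy of $a$, in place of $a_x$. This replaces $H_x$ by the constant $\bar H_x=(H_x(1)+H_x(-1))/2$.

Under the uniform law of $(\xi_1,\dots,\xi_w)$, products over distinct sets of signs are orthonormal. By (7), for a light state and $s=\pm1$,

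$$\mathbf E\big(H_x(s)-\bar H_x\big)^2=\sum_{j\ge R}\binom wj\delta^{2j}\big(\mathbf E\{\chi a^j\}\big)^2\le3(w\delta^2)^R\le3m^{-9}.$$

Given all signs $\chi_x$, all arrows and all choices of arrows, the terminal samples of different states are independent, with densities $H_x(\chi_x)$ relative to the uniform law. So the modification changes the joint law of $\chi_{x_0}$ and the transcript by $O(m\cdot m^{-9/2})$ in total variation, and (10) remains true. The third and fourth steps apply to the modified experiment, with $\bar H_x$ in place of $H_x$ at light states. In this experiment no light state is deep.

Assume (13) and (14), and suppose that a state $y_0$ at time 0 is deep. Following eligible arrows $e_t$, we find deep states $y_1,\dots,y_{T-1}$. No other revealed arrow points to the site of $y_{t+1}$, and at most $h_{t+1}$ calls start there. Therefore

$$w(y_{t+1})\le\max\{C,\ m^\zeta w(y_t)/b_t\}+h_{t+1}.$$

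We have $w(y_0)\le N\le h_0$, $m^\zeta\le b_t$ and $m^\zeta h_t/b_t\le m^{2\zeta}h_{t+1}$. By induction,

$$w(y_t)\le C+(t+1)\,m^{2\zeta t}h_t.$$

In particular $w(y_{T-1})\le C+Tm^{-\eta/2}\delta^{-2}$. For large $m$ this is at most $m^{-\zeta}\delta^{-2}$, because $\zeta\le\eta/4$ and $m^{-\zeta}\delta^{-2}\ge m^{p/d}$. So $y_{T-1}$ is both light and deep, which is impossible. Again (11) contradicts (10). □

### 5.2 Proof of Theorem 2

*In the first step we analyze (3) for an arbitrary Markov process with payoffs in $[0,1]$.* Put $D_t=(16(r+1))^{(T-t)/2}$. We claim that

$$\mathbf E\,|\hat v_t^{(j)}(x)-v_t(x)|^2\le D_t^2\,4^{-j}\qquad(-1\le j\le r).$$

This is clear for $j=-1$ and for $t=T$. Suppose that it holds at time $t+1$. The expectation of the double sum in (3) telescopes, so its bias for $q_t(x)$ is at most $D_{t+1}2^{-j}$. A difference at level $i$ has $L_2$ norm at most $3D_{t+1}2^{-i}$, so the variance of the double sum is at most $9(j+1)D_{t+1}^24^{-j}$. The claim follows because the maximum is 1-Lipschitz. In particular, $\hat v_0^{(r)}$ has $L_2$ error at most $\epsilon$.

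By the same induction, the tree of $\hat v_t^{(j)}$ has at most $4^j(2r+2)^{T-t}$ leaves. Hence

$$S=O\big(\epsilon^{-2}\log^{2T}(1/\epsilon)\big),\qquad J=O(\log(1/\epsilon)).\tag{16}$$

*In the second step we analyze one transfer.* Let the input source have initial law $\nu$, and put $\rho=\nu P_{t-1}$. Consider an *ideal* transfer, in which the stock is not limited and in which scan and reserve are extended to two independent infinite sequences of paths from this source. It agrees with the actual transfer unless the latter fails.

Different scanned paths receive different coins. The assigned coins are therefore independent of each other and of the paths. It follows that the position $I$ of the first success is geometric and independent of the paths, and that the output cube equals $A$ with probability exactly $\rho(A)$.

Define the output source as the point mass at $z(A)$ if the stock is used, and as $\rho(\cdot\mid A)$ if the reserve is used. Stock paths and reserve are independent of the scan. By the Markov property, the output is a bundle for this source, conditionally on the source. The law of the output source does not depend on $l$.

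Next we bound the probability of failure. We have $B\le K^{2^{L-2}}=O(\sqrt m)$, so $m/B\ge3$ for small $\epsilon$. By Chernoff's inequality, the stock is too large with probability at most $e^{-J}$. Moreover $\mathbf P\{I>JB\}\le e^{-J}$. Given $I=i\le JB$ and the output cube $A$, there are two cases.

- If $\rho(A)\le1/(JB)$, the reserve is needed only if at least $J$ earlier scanned paths lie in $A$. This has probability at most $\binom{JB}J(JB)^{-J}\le1/J!$.
- If $\rho(A)>1/(JB)$, the number of suitable reserve paths is binomial with mean at least $8Jl$. It is less than $l$ with probability at most $e^{-J}$.

So one transfer fails with probability at most $4\cdot2^{-J}$. The tree has at most $TS$ edges. By the choice of $J$, the actual run and the run with ideal transfers can be coupled so that they agree with probability at least $1-\epsilon$.

*In the third step we bound the error of the ideal run.* Different children use disjoint parts of the parent's bundle and separate stocks. By induction over $t$, given all sources up to time $t$, the bundles at time $t$ are independent bundles for their sources. The sources of the children of a node are thus independent draws from a kernel which depends only on the time and on the source of that node. Hence the ideal run evaluates (3) for a Markov process on sources, with payoff $f_t(z(A))$ at $(A,\nu)$.

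Let $\tilde v_t$ be the value function of this process. In both kinds of step, the cube $A'$ of a child of $(A,\nu)$ has the law induced by $\nu P_t$. The functions $v_{t+1}$ and $q_t$ satisfy (2), so they vary by at most $\epsilon$ on a cube. Therefore

$$\big|\mathbf E\,v_{t+1}(z(A'))-q_t(z(A))\big|\le\epsilon+\Big|\int q_t\,d\nu-q_t(z(A))\Big|\le2\epsilon .$$

Backward induction gives $|\tilde v_t(A,\nu)-v_t(z(A))|\le2(T-t)\epsilon$. The value at the root is thus within $(2T+1)\epsilon$ of $V_0$. The first step adds at most $\epsilon$ to the expected error, and so do the failures. This proves the error bound.

*In the fourth step we count the calls.* Put $\gamma=1-2^{1-L}$. At each time the numbers $s(u)$ add up to $S$. By (4), the bundles requested directly at a multiple of $L$ contain

$$S(9J^2)^{L-1}K^{2^{L-1}-1}=O\big(SJ^{2L-2}m^\gamma\big)$$

paths. The stocks at any other time $t<T$ contain at most

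$$\sum_u\frac{2mJ\,l(u)}{K^{2^{i_t}}}=2JS(9J^2)^{i_t}\,\frac mK=O\big(SJ^{2L-2}m^\gamma\big)$$

paths, since $i_t\le L-2$. Summing over $t$ and using (16), $L\le T$ and $m=O(\epsilon^{-d/p})$ gives the stated budget. □

## 6 Conclusion

For bounded Hölder problems with $p\le1$ and a process known only through its simulator, fewer than $T$ rounds of simulation cannot remove the curse of dimensionality. If $k$ is small compared with $T$, almost all of the term $d/p$ from nonparametric regression remains in the worst-case exponent. This limits every refinement of regression-based dual upper bounds which keeps the depth of nesting small.

The exponent is determined exactly for $k=1$, and up to an additive constant of at most 2 for $k\ge T/2$. For $2\le k<T/2$ we have shown only that the coefficient of $d/p$ lies between $1-1/L$ and $1-2^{1-L}$. Its exact value is open.
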